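# Power-law priors for the Stacy family: an exact propriety criterion with covariates and arbitrary censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective priors for the Stacy (generalized gamma) family are improper, and most of them give improper posteriors. For complete, identically distributed samples and a single power-law prior on the scale, Ramos, Rodrigues, Ramos, Dey and Louzada characterized propriety through the exponents of the prior. We give a necessary and sufficient condition for the regression model with both shape parameters unknown. It holds for every design with an intercept and every combination of exact, left-, right- and interval-censored observations, including tied, separated and rank-deficient data. The scale prior may have different exponents at zero and infinity, with logarithmic factors, and every boundary case is decided. We also obtain exact thresholds for posterior moments, and an integral test for arbitrary joint priors on the shapes. The results are applied to Jeffreys and reference priors and to cure fraction models.

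**Keywords:** censoring; generalized gamma regression; objective prior; posterior propriety; power-law.

## 1. Introduction

When expert information is unavailable, a Bayesian analysis usually starts from a prior given by a formal rule [7]. Such a prior seldom has finite mass, so the existence of the posterior has to be proved. This is delicate for the family of Stacy [14], which contains the gamma, Weibull and Nakagami distributions. Its likelihood does not vanish at the boundary of the parameter space, and several standard priors fail at every sample size [10].

The sharpest result we know for the full family is that of Ramos et al. [11, Theorem 2.15]. They consider a complete sample of size $n$ and a product prior with $\pi(\mu)\propto\mu^k$ for the scale. The priors of the shapes $\alpha$ and $\phi$ have exponents $q_0,r_0$ at zero and $q_\infty,r_\infty$ at infinity. If the observations are not all equal, the posterior is proper exactly when

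$$k=-1,\qquad q_\infty<r_0,\qquad 2r_\infty+1<q_0,\qquad n>-q_0,\qquad n>-r_0. \tag{1}$$

Their proof integrates out $\mu$ in closed form, which is not possible in general with censoring or covariates. They name censoring, long-term survival and generalized linear models as directions for further work.

Related models have been studied with censoring. Ramos, Ramos and Louzada [9] treat right-censored Weibull samples, where $\phi=1$ is known. Vallejos and Steel [16] and Rubio and Yu [12] study survival regression with errors built from normal mixtures. The censored-data conditions of [12] are sufficient conditions and assume proper shape priors. They either discard the censored observations or require that no regression surface meet all the observed intervals. Separation cones are familiar from the existence theory of maximum likelihood estimates [13] and of flat-prior posteriors in binary regression [2]. Their interaction with heavy-tailed priors is studied for binary responses in [3, 1]. The second of these also examines the intercept prior and the centring of a covariate.

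Here we extend (1) to a necessary and sufficient condition for Stacy regression, with no assumption on the censoring pattern or the covariates. We also enlarge the class of scale priors, which gives new results even for complete samples. For example, the restriction $2r_\infty+1<q_0$ disappears when $\pi(\mu)$ has an exponent below $-1$ at infinity. The closed-form integral is replaced by likelihood bounds that are uniform in both shapes. For large $\phi$, the standardization behind these bounds is essentially that of Prentice [8].

Section 2 states the model and the theorems, Section 3 applies them to particular priors, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2. A general model with covariates and censoring

Let $X_1,\dots,X_n$, $n\ge1$, be independent, with Stacy densities

$$f(x\mid\phi,\mu_i,\alpha)=\frac{\alpha\mu_i^{\alpha\phi}x^{\alpha\phi-1}}{\Gamma(\phi)}e^{-(\mu_ix)^\alpha},\qquad \mu_i=\mu e^{-z_i'\beta},$$

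where $z_i\in\mathbb R^{p-1}$ are covariates. The case $p=1$ is the model of [11]. With $\eta=-\log\mu$, $\gamma=(\eta,\beta)$ and $w_i=(1,z_i)$,

$$Y_i=\log X_i=w_i'\gamma+\varepsilon_i/\alpha,\qquad \varepsilon_i\text{ has density }e^{\phi x-e^x}/\Gamma(\phi). \tag{2}$$

We observe that $Y_i\in B_i$, where $B_i\ne\mathbb R$ is a nonempty closed interval with endpoints $-\infty\le l_i\le u_i\le\infty$. The observation is exact if $l_i=u_i$, right-censored if $u_i=\infty$, and left-censored if $l_i=-\infty$. Censoring is non-informative, so the likelihood is $L=\prod_iL_i$. Here $L_i$ is the density of $Y_i$ at $l_i$ for an exact observation, and $P(Y_i\in B_i)$ otherwise.

We consider priors that are flat in $\beta$:

$$\pi(\boldsymbol\theta)=\pi(\mu)\pi(\alpha)\pi(\phi),\qquad \boldsymbol\theta=(\phi,\mu,\alpha,\beta). \tag{3}$$

Let $h(\eta)=\mu\pi(\mu)$ be the induced prior density of $\eta$. The posterior is proper when

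$$d(\boldsymbol x)=\int_0^\infty\!\!\int_0^\infty M(\alpha,\phi)\pi(\alpha)\pi(\phi)\,d\alpha\,d\phi<\infty,\qquad M(\alpha,\phi)=\int_{\mathbb R^p}h(\eta)L\,d\gamma .$$

**Definition 2.1.** We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Positive constants $c,C$ may change from line to line. They may depend on the data and the prior, but never on $\boldsymbol\theta$.

**Definition 2.2.** Let $\mathcal L=\{i:l_i>-\infty\}$ and $\mathcal U=\{i:u_i<\infty\}$. We use the following summaries of the data.

- The number of bounded $B_i$, including exact observations, is $m$. The number of exact observations is $m_0$, and $N=m-p$.
- The *separation cone* is
$$\mathcal C=\{v\in\mathbb R^p:\ w_i'v\ge0\ (i\in\mathcal L),\ \ w_i'v\le0\ (i\in\mathcal U)\}.$$
Put $\kappa=\dim\mathcal C$ and $I=\{v_1:v\in\mathcal C\}\setminus\{0\}$.
- The *set of perfect fits* is $\mathcal P=\{\gamma:w_i'\gamma\in B_i\text{ for all }i\}$. Put $\nu=m_0-p+\dim\mathcal P$, with $\nu=-\infty$ if $\mathcal P=\emptyset$.
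- The set $\mathcal Z$ consists of the $i\in\mathcal L$ that have $\omega_i>0$ in some relation $\sum_{k\in\mathcal L}\omega_kz_k=0$ with all $\omega_k\ge0$. Let $j$ be the rank of $\{z_i:i\in\mathcal Z\}$ plus the number of right-censored observations in $\mathcal Z$.

All of these can be computed by linear programming and linear algebra. When $p=1$ we have $\mathcal Z=\mathcal L$, and $j$ is the number of right-censored observations.

Two functions of the shapes govern the likelihood:

$$\tau=\alpha\min\{\phi,\sqrt\phi\},\qquad D=\frac{\phi\alpha^2}{2+\alpha}.$$

### 2.1. Case when $\pi(\mu)=1/\mu$

For this scale prior, the prior of the shapes need not be a product or follow a power law.

**Theorem 2.3.** *Let $\pi(\mu)=1/\mu$, and let the prior of $(\alpha,\phi)$ be any nonzero $\sigma$-finite measure $\Pi$.*

*(a) If $\mathcal C\ne\{0\}$, then $M\equiv\infty$.*

*(b) If $\mathcal C=\{0\}$ and $\mathcal P\neq\emptyset$, then $M\asymp\tau^N(1+\tau)^{\nu-N}$. The posterior is proper if and only if this function is $\Pi$-integrable.*

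*(c) If $\mathcal C=\{0\}$ and $\mathcal P=\emptyset$, then*
$$\tau^Ne^{-CD}\lesssim M\lesssim\tau^Ne^{-cD}.$$
*The posterior is proper for every power transformation $x\mapsto x^t$, $t>0$, of the data if and only if $\int\tau^Ne^{-aD}\,d\Pi<\infty$ for every $a>0$.*

*Proof.* See Appendix A.2. ∎

### 2.2. General case

From now on the factors in (3) are positive and continuous, and

$$\pi(\alpha)\asymp\begin{cases}\alpha^{q_0},&\alpha\le1,\\ \alpha^{q_\infty},&\alpha\ge1,\end{cases}\qquad \pi(\phi)\asymp\begin{cases}\phi^{r_0},&\phi\le1,\\ \phi^{r_\infty},&\phi\ge1.\end{cases} \tag{4}$$

We say that $h$ has *index* $a\in\mathbb R$ in a tail if $h(\eta)\asymp|\eta|^a$ there. The index is $-\infty$ if $h\lesssim|\eta|^a$ there for every real $a$, and $+\infty$ if $h\gtrsim|\eta|^a$ for every real $a$. We assume that $h$ has an index $s_0$ as $\mu\to0$, that is $\eta\to+\infty$, and an index $s_\infty$ as $\mu\to\infty$. A prior (3) with these properties is called a *power-law prior*.

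For example, suppose that

$$\pi(\mu)\asymp\mu^{k_0}|\log\mu|^{a_0}\ \ (\mu\to0),\qquad \pi(\mu)\asymp\mu^{k_\infty}(\log\mu)^{a_\infty}\ \ (\mu\to\infty). \tag{5}$$

Then $s_0$ is $-\infty$, $a_0$ or $+\infty$ according as $k_0>-1$, $k_0=-1$ or $k_0<-1$. Likewise $s_\infty$ is $-\infty$, $a_\infty$ or $+\infty$ according as $k_\infty<-1$, $k_\infty=-1$ or $k_\infty>-1$. Gamma and lognormal priors have $s_0=s_\infty=-\infty$.

Define

$$s^*=\begin{cases}s_0,&\mathcal Z\ne\emptyset,\\ \max\{s_0,s_\infty\},&\mathcal Z=\emptyset,\end{cases}\qquad s=\begin{cases}\kappa+\max\{s_\infty,-1\},&1\in I,\\ \kappa+s_\infty,&1\notin I,\end{cases}$$

$$\lambda_1=q_0-2r_\infty-1-s,\qquad \lambda_2=-2r_\infty-2-\nu .$$

The criterion consists of six conditions.

- **(i)** Every nonzero $v\in\mathcal C$ has $v_1\ne0$. Moreover, $s_0<-\kappa$ if $1\in I$, and $s_\infty<-\kappa$ if $-1\in I$.
- **(ii)** $q_0+N+1>\max\{s_0,s_\infty,-1\}$.
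- **(iii)** $r_0+N+1>\max\{s^*,-1-j\}$.
- **(iv)** $q_\infty<r_0$.
- **(v)** $\lambda_1\ge0$ and $\lambda_2\ge0$. If exactly one of them is zero then $s<-1$, and if both are zero then $s<-2$.
- **(vi)** $q_\infty+\nu<-1$, and $q_\infty+\nu<-2$ if $\lambda_2=0$.

Most data sets have $\mathcal C=\{0\}$ and $\mathcal P=\emptyset$. For them, (i) and (vi) hold automatically, $s=s_\infty$ and $\lambda_2=\infty$.

**Theorem 2.4.** *If a prior is bounded above by a multiple of a power-law prior satisfying (i)–(vi), then the posterior is proper.*

*Proof.* See Appendix A.3. ∎

**Theorem 2.5.** *If a prior is bounded below by a positive multiple of a power-law prior violating one of (i)–(vi), then the posterior is improper.*

*Proof.* See Appendix A.4. ∎

**Theorem 2.6 (main theorem).** *For every data set and every power-law prior, the posterior is proper if and only if (i)–(vi) hold. In that case:*

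*(a) Let $q,r,k,t\in\mathbb R$, and assume (5) or $k=0$. The function $\alpha^q\phi^r\mu^k(1+|\log\mu|)^t$ has finite posterior mean if and only if its product with the prior satisfies (i)–(vi).*

*(b) Let $\pi(\mu)\asymp1/\mu$. Let $T$ be a nonzero linear combination of the slopes, or the logarithm of a lifetime quantile at a fixed covariate value. For $t>0$, the posterior mean of $|T|^t$ is finite if and only if*
$$t<m-p+1+\min\{q_0,r_0\}.$$

*Proof.* Theorems 2.4 and 2.5 give the equivalence. They also give (a), because the product is again a power-law prior. For (b), see Appendix A.5. ∎

## 3. Some common objective priors under censoring

We begin with right-censored samples without covariates, which allow a direct comparison with (1).

**Corollary 3.1.** *Let $p=1$, with $m\ge1$ exact and $n-m$ right-censored observations. Suppose that some exact time is smaller than the largest recorded time. Let $\pi(\mu)$ satisfy (5) with $a_0=a_\infty=0$. The posterior is proper if and only if $q_\infty<r_0$ and one row of the following table holds.*

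| Scale prior | Remaining conditions |
|---|---|
| $k_\infty=-1=k_0$ | $q_0>-m,\quad r_0>-m,\quad 2r_\infty+1<q_0$ |
| $k_\infty=-1<k_0$ | $q_0>-m,\quad r_0>-n-1,\quad 2r_\infty+1<q_0$ |
| $k_\infty<-1=k_0$ | $q_0>-m,\quad r_0>-m$ |
| $k_\infty<-1<k_0$ | $q_0>-m-1,\quad r_0>-n-1$ |

*Proof.* Apply Theorem 2.6 with $\mathcal C=\{0\}$, $\mathcal P=\emptyset$, $N=m-1$, $j=n-m$ and $s^*=s_0$. ∎

The first row with $m=n$ is (1). In the second and fourth rows the censored observations count towards the bound on $r_0$, so discarding them does not give the right criterion.

Ties matter as well. If all $n$ observations are exact and equal, then $\nu=n-1$, and (1) must be supplemented by $q_\infty<-n$ and $2r_\infty<-n-1$. This case is excluded in the appendix of [11], though not in the statement of its theorem.

Next we take the priors derived for complete samples in [10, 11] and extend them by a flat prior on $\beta$.

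**Corollary 3.2.** *Jeffreys' first rule, Jeffreys' prior, the independence Jeffreys prior and the two reference priors that order $\alpha$ first give improper posteriors for every data set. This remains true if $1/\mu$ is replaced by any scale prior allowed in Section 2.2, even a proper one.*

*Proof.* By [11, Section 3], the pair $(q_\infty,r_0)$ equals $(-1,-1)$, $(0,0)$, $(0,-\frac12)$ and $(-1,-1)$, respectively. Each violates (iv). ∎

The reference prior that orders $\phi$ first is

$$\pi_R(\boldsymbol\theta)=\frac1{\alpha\mu}\sqrt{\frac{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}{\phi^2\psi'(\phi)+\phi-1}},$$

where $\psi'$ is the trigamma function. It has $q_0=q_\infty=-1$, $r_0=-\frac12$ and $r_\infty=-\frac32$ [11, Section 3].

**Corollary 3.3.** *The posterior under $\pi_R$ is proper if and only if $\mathcal C=\{0\}$, $m>p$ and $\nu<0$. In that case, slopes and log-quantiles have finite absolute moments of order $t>0$ exactly for $t<m-p$. For $\log\mu$ the range is $t<1$, whatever the sample size.*

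*Proof.* As $s_0=s_\infty=0$, condition (i) means $\mathcal C=\{0\}$. Condition (ii) means $N>0$, which implies (iii), and (iv) holds. Since $\lambda_1=1$ and $\lambda_2=1-\nu$, conditions (v) and (vi) reduce to $\nu<0$.

Theorem 2.6(b) gives the first moment range. For the second, use Theorem 2.6(a) with $s_0=s_\infty=t$. Then $\lambda_1=1-t$, so (v) is equivalent to $t<1$. Conditions (ii) and (iii) then follow from $N\ge1$. ∎

For example, with $p=1$, two rounded observations in adjacent intervals give a proper posterior, since $\mathcal P$ is a point and $\nu=-1$. Any number of observations in one common interval give an improper posterior.

Finally, consider long-term survival, where each individual never fails with probability $\zeta$.

**Corollary 3.4.** *Give $\zeta$ an independent proper prior on $(0,1)$, and suppose that some observation is not right-censored. The posterior under a power-law prior is proper if and only if (i)–(vi) hold after all right-censored observations are deleted.*

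*Proof.* A right-censored observation contributes $\zeta+(1-\zeta)L_i\in[\zeta,1]$, and any other contributes $(1-\zeta)L_i$. After integration over $\zeta$, the likelihood lies between two positive multiples of the likelihood of the reduced sample. ∎

## 4. Discussion

Propriety in Stacy regression is determined by six tail exponents of the prior and a few polyhedral summaries of the data. Condition (i) controls separation, while (ii) and (iii) control the limits $\alpha\to0$ and $\phi\to0$. Condition (iv) concerns the power-function limit, where $\phi\to0$ with $\alpha\phi$ fixed. The quantity $\lambda_1$ concerns the lognormal limit, where $\phi\to\infty$ with $\alpha\sqrt\phi$ fixed. The remaining requirements arise only when a perfect fit exists.

Corollary 3.3 has a practical consequence. Under the reference prior, even $\log\mu$ has no finite posterior mean. Slopes and log-quantiles, in contrast, have the same finite moments as a Student distribution with $m-p$ degrees of freedom.

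Truncated sampling and necessary conditions under non-flat slope priors are not treated here. Also, the two exponential rates in Theorem 2.3(c) differ. That theorem therefore need not decide propriety for a single data set when the shape prior grows exponentially in $D$.

## Appendix A

### A.1. Useful proportionalities

Write $t_\pm=\max\{\pm t,0\}$ and $e_1=(1,0,\dots,0)$. Zero-dimensional Lebesgue measure is a unit mass. Put

$$\ell=\frac{(\log\phi)_+}{\alpha},\qquad \xi=\gamma+\ell e_1,\qquad E(t)=\frac{\phi\alpha^2t^2}{2+\alpha|t|}.$$

We regard $L$ as a function of $\xi$, so that $M=\int h(\xi_1-\ell)L(\xi)\,d\xi$.

The function $E$ increases with $|t|$, and $E(1)=D$. For $a>0$, $E(at)$ lies between $aE(t)$ and $a^2E(t)$. Also, $E(1/\tau)$ equals $1/(1+2\phi)$ for $\phi\le1$ and $1/(2+\phi^{-1/2})$ for $\phi\ge1$. Hence

$$\tfrac13\le E(1/\tau)\le1,\qquad E(t)\ge(\tau|t|-1)/3. \tag{A1}$$

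Let $\Delta(\xi)=\max_i\operatorname{dist}(w_i'\xi,B_i)$ and $\delta(\xi)=\operatorname{dist}(\xi,\mathcal C)$. Hoffman's bound [4] states that, for a solvable finite system of linear inequalities, the distance to the solution set is at most a constant times the largest violation. The reverse inequality is immediate. The largest violation of the system defining $\mathcal C$ differs from $\Delta$ by a bounded amount. Therefore

$$1+\Delta\asymp1+\delta,\qquad\text{and}\qquad \Delta\asymp\operatorname{dist}(\cdot,\mathcal P)\ \text{ if }\mathcal P\ne\emptyset. \tag{A2}$$

Tucker's theorem [15] (see also [6, Section 22]) gives numbers $\omega_i\ge0$ and a vector $b$ with $\sum_{\mathcal L}\omega_iz_i=0$, $z_i'b\ge0$ and $\omega_i+z_i'b>0$ for all $i\in\mathcal L$. Taking the inner product of $b$ with the relations that define $\mathcal Z$, we get

$$\omega_i>0=z_i'b\quad(i\in\mathcal Z),\qquad z_i'b>0=\omega_i\quad(i\in\mathcal L\setminus\mathcal Z). \tag{A3}$$

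Let $\Omega$ be the set of all $(\alpha,\phi)$ if $\mathcal P=\emptyset$, and the set $\{\tau\le1\}$ otherwise. Put $A=\tau^{m_0}\min\{1,\tau\}^{m-m_0}$.

**Proposition A.1.** *Let $g$ be the density of $Y_i-w_i'\xi$.*

*(a) $g(t)\lesssim\tau e^{-E(t)}$ for all $t$, and $g(t)\gtrsim\tau e^{-2E(t)}$ for $t\le0$.*

*(b) $L\lesssim Ae^{-E(\Delta)/2}$. On $\Omega$, $L\lesssim\tau^me^{-cD-cE(\delta)}$.*

*(c) If $r\ge1/\tau$ and $\Delta(\xi)\le r$, then $L(\xi+2re_1)\gtrsim Ae^{-32nE(r)}$, uniformly in $r$.*

*Proof.* (a) Put $x=\alpha t$ and $\chi(x)=e^x-1-x$. From (2),

$$g(t)=\frac{\alpha\phi^\phi e^{-\phi}}{\Gamma(\phi)}e^{-\phi\chi(x)}\quad(\phi\ge1),\qquad g(t)=\frac{\alpha e^{-\phi}}{\Gamma(\phi)}e^{-\phi\chi(x)-(1-\phi)e^x}\quad(\phi\le1).$$

Both prefactors are $\asymp\tau$, by Stirling's formula [5] and $\phi\Gamma(\phi)=\Gamma(1+\phi)$.

We have $\chi(x)\ge x^2/(2+|x|)$. This is clear for $x\ge0$. For $x=-y<0$ it says that $(2+y)e^{-y}-2+y\ge0$, and this expression vanishes at zero and is increasing. For $x\le0$ we also have $\chi(x)\le\min\{x^2/2,|x|\}\le2x^2/(2+|x|)$ and $e^x\le1$. These inequalities prove (a).

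(b) Let $d_i=\operatorname{dist}(w_i'\xi,B_i)$. If $B_i$ is bounded, then $L_i\lesssim\tau e^{-E(d_i)}$. If observation $i$ is not exact, then (A1) gives $L_i\le\int_{|t|\ge d_i}g\lesssim e^{-E(d_i)/2}$. Multiplying gives the first bound.

If $\mathcal P=\emptyset$, then $\inf\Delta>0$, because the linear program minimizing $\Delta$ attains its minimum. Thus $\Delta\gtrsim1+\delta$ by (A2). If $\tau\le1$, then $D\le1$, so $E(\Delta)\ge E(\max\{1,\Delta\})-1$. In both cases $E(\Delta)\ge c\{D+E(\delta)\}-1$. Since $A\le\tau^m$, the second bound follows.

(c) Choose $y_i\in B_i$ within distance $r$ of $w_i'\xi$. Choose an interval $J_i\subset B_i$ that contains $y_i$ and has length $\min\{1/\tau,u_i-l_i\}$. For $y\in J_i$, the residual $y-w_i'\xi-2r$ lies in $[-4r,0]$, where $g\gtrsim\tau e^{-32E(r)}$. Evaluate at $y_i$ for exact observations and integrate over $J_i$ for the others. ∎

For a positive continuous function $f$ and $\ell\ge0$, define

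$$H_f(\ell)=\int_{\mathcal C}f(v_1-\ell)\,dv,$$

where $dv$ is $\kappa$-dimensional Lebesgue measure.

**Proposition A.2.** *Let $f$ have indices $s_0,s_\infty$. Then $H_f$ is bounded away from zero on bounded sets. If (i) fails, then $H_f\equiv\infty$. If (i) holds and $s$ is finite, then $H_f(\ell)\gtrsim(1+\ell)^s$. The reverse inequality holds if in addition $s_0,s_\infty$ are finite, unless $I=(0,\infty)$ and $s_\infty=-1$.*

*Proof.* The first claim follows from positivity and continuity, and the case $\kappa=0$ is immediate.

If $\mathcal C$ contains $v\ne0$ with $v_1=0$, translate a relative ball of $\mathcal C$ along $v$. This gives infinitely many disjoint sets with the same positive integral, so $H_f=\infty$. Otherwise $|v|\lesssim|v_1|$ on $\mathcal C$, and homogeneity gives

$$H_f(\ell)\asymp\int_If(t-\ell)|t|^{\kappa-1}dt. \tag{A4}$$

This is finite exactly under the remaining requirements of (i).

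For the lower bound, let $\ell$ be large. If $1\in I$, integrate over $[\ell,\ell+1]$ and $[\ell/4,\ell/2]$. Otherwise integrate over $[-\ell,0]$.

For the upper bound, the negative half-line, if present, contributes $\lesssim(1+\ell)^{\kappa+s_\infty}$. The positive half-line, if present, contributes at most

$$(1+\ell)^{\kappa-1}\int_{-\ell}^\infty f(\eta)(1+\eta_+)^{\kappa-1}d\eta\lesssim(1+\ell)^{\kappa+\max\{s_\infty,-1\}},$$

provided $s_\infty\ne-1$. ∎

**Proposition A.3.** *Suppose that (i) holds. For each $c>0$ there is $c'>0$ such that*

$$\int_{\mathbb R^{p-1}}e^{-cE(\delta(t,\beta))}d\beta\lesssim\tau^{1-p}\big\{e^{-c'E(t)}+\mathbf 1_I(t)(\tau|t|)^{\kappa-1}\big\}. \tag{A5}$$

*Consequently, on $\Omega$, the function $G(\eta)=\int L\,d\beta$ satisfies*

$$G(\eta)\lesssim\tau^{N+1}e^{-cD}\big\{e^{-cE(t)}+\mathbf 1_I(t)(\tau|t|)^{\kappa-1}\big\},\qquad t=\eta+\ell. \tag{A6}$$

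*Proof.* Since $|v|\lesssim|v_1|$ on $\mathcal C$,

$$|\beta|\lesssim|t|+\delta(t,\beta). \tag{A7}$$

Let $\kappa\ge1$. The span of $\mathcal C$ contains a vector with first coordinate $1$. So a point with $\delta(t,\beta)\le r$ lies within $Cr$ of the $(\kappa-1)$-dimensional affine space $\operatorname{span}\mathcal C\cap\{v_1=t\}$. By (A7), the set of such $\beta$ has volume $\lesssim r^{p-\kappa}(|t|+r)^{\kappa-1}$. Integrating over level sets gives

$$\int e^{-c\tau\delta}d\beta\lesssim\tau^{1-p}(1+\tau|t|)^{(\kappa-1)_+},$$

which also holds for $\kappa=0$.

By (A1), $e^{-cE(\delta)}\lesssim e^{-cE(\delta)/2}e^{-c\tau\delta/6}$. If $t\notin I$, then $\delta\ge|t|$, and the first factor absorbs the power of $1+\tau|t|$. If $t\in I$, that power is bounded by a multiple of the braces in (A5), because $E(t)\le1$ for $\tau|t|\le1$. This proves (A5). Proposition A.1(b) then gives (A6). ∎

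**Proposition A.4.** *There is a positive continuous function $f$, with the same indices as $h$, such that*

$$M\gtrsim H_f(\ell)\quad\text{if }\tfrac12\le\tau\le1,\qquad M\gtrsim\tau^\nu H_f(\ell)\quad\text{if }\tau\ge1\text{ and }\mathcal P\neq\emptyset. \tag{A8}$$

*Proof.* For $v\in\mathcal C$ we have $L_i(\xi+v)\ge L_i(\xi)$ for every $i$. Suppose that $L\ge a$ on a set $Q\subset\{|\xi|\le C\}$, and put $f(\eta)=\min_{|t|\le C}h(\eta+t)$. Since $\int_{\mathcal C}\mathbf 1_Q(\xi-v)\,dv\lesssim1$, Tonelli's theorem gives

$$M\gtrsim\int_{\mathcal C}\int_Qh(\xi_1+v_1-\ell)L(\xi+v)\,d\xi\,dv\ge a\operatorname{vol}(Q)H_f(\ell). \tag{A9}$$

For $\frac12\le\tau\le1$, use Proposition A.1(c) with a large constant $r$. It gives $L\gtrsim1$ on the unit ball centred at $2re_1$.

For $\tau\ge1$, take the $c/\tau$-neighbourhood of a fixed relative ball in $\mathcal P$, and translate it by $2e_1/\tau$. Its volume is $\gtrsim\tau^{\dim\mathcal P-p}$. Proposition A.1(c) with $r=1/\tau$ gives $L\gtrsim\tau^{m_0}$ on it. ∎

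### A.2. Proof of Theorem 2.3

Here $h\equiv1$. If $\mathcal C\ne\{0\}$, then $H_h=\infty$. Since $L$ is positive and continuous, (A9) proves (a).

Let $\mathcal C=\{0\}$, so that $\delta=|\xi|$. Proposition A.1(b) and (A1) give $M\lesssim\tau^Ne^{-cD}$ on $\Omega$.

For the lower bound take $r=C(1+1/\tau)$. Then $\Delta\le r$ on $\{|\xi|\le1/\tau\}$, $E(r)\lesssim1+D$, and $A\gtrsim\tau^me^{-D}$. By Proposition A.1(c),

$$L\gtrsim\tau^me^{-CD}\quad\text{on a ball of radius }1/\tau. \tag{A10}$$

This proves the bounds in (c). It also proves those in (b) for $\tau\le1$, where $D\le1$.

If $\mathcal P\ne\emptyset$ and $\tau\ge1$, then Proposition A.1(b), (A1) and (A2) give, for any $\mathcal C$,

$$L\lesssim\tau^{m_0}e^{-c\tau\operatorname{dist}(\xi,\mathcal P)}. \tag{A11}$$

In the present case $\mathcal P$ is bounded, by (A2), so $M\lesssim\tau^\nu$. The reverse bound is (A8). This completes (b).

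Finally, the transformation $x\mapsto x^t$ preserves $\mathcal C$, $N$ and the emptiness of $\mathcal P$. Hence the integral condition in (c) is sufficient. The transformation replaces $M(\alpha,\phi)$ by $t^{p-m_0}M(t\alpha,\phi)$. For $t\le1$ this is at least a positive multiple of $\tau^Ne^{-CtD}$, with $C$ independent of $t$. Taking $t$ arbitrarily small proves necessity. ∎

### A.3. Proof of Theorem 2.4

By (ii), neither index is $+\infty$. An index $-\infty$ can be replaced by a sufficiently negative real number without violating (i)–(vi). If $I=(0,\infty)$ and $s_\infty=-1$, then $s\ge0$, so (v) forces $\lambda_1,\lambda_2>0$, and we may increase $s_\infty$ slightly. Up to a constant, these changes only enlarge the prior. We may therefore assume that

$$h(\eta)=(1+\eta_+)^{s_0}(1+\eta_-)^{s_\infty},\qquad H_h(\ell)\asymp(1+\ell)^s.$$

In particular, $h(\eta+t)\le h(\eta)(1+|t|)^C$. By (ii) and (iii), we can choose $\sigma,\sigma'$ with

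$$\max\{s_0,s_\infty,-1\}<\sigma<q_0+N+1,\qquad \max\{s^*,-1-j\}<\sigma'<r_0+N+1.$$

Steps 1–3 show that, on $\Omega$,

$$M\lesssim\begin{cases}\alpha^{N-\sigma}\phi^{N-\sigma'},&\phi\le e,\ \alpha\le1,\\ (\alpha\phi)^{N-\sigma'}e^{-c\alpha\phi},&\phi\le e,\ \alpha\ge1,\\ \alpha^{N-\sigma}e^{-c(\alpha+\phi)}+\mathbf 1_{\{\alpha\le1\}}\tau^{N+\kappa}\ell^se^{-c\tau^2},&\phi\ge e.\end{cases} \tag{A12}$$

**Step 1: a first bound for $\phi\le e$.** Here $\tau\ell\le2$. Consider $\tau|\eta|\le4$ and $\tau|\eta|>4$ separately. In the second case $\eta$ and $\eta+\ell$ have the same sign and comparable size. Thus (A6) and (A1) give

$$G(\eta)\lesssim\tau^{N+1}e^{-c\tau}\big\{e^{-c\tau|\eta|}+\mathbf 1_I(\eta)(\tau|\eta|)^{\kappa-1}\big\}.$$

Let $\tau\le1$. By (i), the ranges $\eta>1/\tau$ and $\eta<-1/\tau$ contribute $\lesssim\tau^{N-s_0}$ and $\lesssim\tau^{N-s_\infty}$ to $M=\int hG$. The range $|\eta|\le1/\tau$ contributes $\lesssim\tau^{N-\sigma}$. For $\tau\ge1$, the integral of $h$ times the braces grows at most polynomially in $\tau$. Hence

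$$M\lesssim\tau^{N-\sigma}e^{-c\tau}, \tag{A13}$$

and the argument applies to any $\sigma>\max\{s_0,s_\infty,-1\}$.

This gives (A12) when $1\le\phi\le e$, and when $\phi\le1\le\tau$. If $\mathcal Z=\emptyset$, then $j=0$ and (A13) holds with $\min\{\sigma,\sigma'\}$ in place of $\sigma$. In that case (A12) follows for all $\phi\le e$.

**Step 2: $\phi\le1$, $\tau\le1$ and $\mathcal Z\ne\emptyset$.** Now $\xi=\gamma$ and $\tau=\alpha\phi$. By Step 1, the range $\eta>1/\tau$ contributes $\lesssim\tau^{N-s_0}$. This is within (A12), because $s_0<\min\{\sigma,\sigma'\}$. Assume from now on that $\eta\le1/\tau$.

Let $V=\operatorname{span}\{z_i:i\in\mathcal Z\}$ and $\rho=\dim V$. Write $\beta=\beta_V+\beta_\perp$ with $\beta_V\in V$ and $\beta_\perp\in V^\perp$. Put $a_i=(l_i-w_i'\gamma)_+$ and $\bar a_i=(w_i'\gamma-u_i)_+$.

The density of $\varepsilon_i$ is $\lesssim\phi e^{-\phi x_--2x_+}$. Evaluating or integrating this bound gives

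$$L_i\lesssim\begin{cases}\tau e^{-\tau\bar a_i-2\alpha a_i},&B_i\text{ bounded},\\ e^{-\tau\bar a_i},&\text{left-censored},\\ \min\{1,\tau(\alpha^{-1}+|w_i'\gamma-l_i|)\}\,e^{-2\alpha a_i},&\text{right-censored}.\end{cases}$$

The set $\mathcal Z$ contains $j-\rho$ right-censored observations, and $\tau\le\alpha$. Therefore

$$L\lesssim\tau^me^{-\tau\Delta}\exp\Big(-\alpha\sum_{i\in\mathcal Z}a_i\Big)\big\{\tau(1+\alpha^{-1}+|\eta|+|\beta_V|)\big\}^{j-\rho}. \tag{A14}$$

We bound the two exponential factors. For $v\in\mathcal C$, (A3) gives $v_1\sum\omega_i=\sum\omega_iw_i'v\ge0$. Thus $v_1\ge0$ on $\mathcal C$, and so $\eta_-\le\delta$. By (A7) and (A2), $\tau|\beta|\lesssim1+\tau\Delta$. Hence

$$e^{-\tau\Delta}\lesssim e^{-c\tau|\beta_\perp|}.$$

The vectors $z_i$, $i\in\mathcal Z$, span $V$ and have a vanishing combination with positive weights. So every unit vector of $V$ has a negative inner product with one of them. By compactness, $\max_{i\in\mathcal Z}(-z_i'\beta_V)\ge c|\beta_V|$. Put $R=1+\alpha^{-1}+\eta_+$. Since $\alpha\ge1/R$,

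$$\alpha\sum_{i\in\mathcal Z}a_i\ge\frac{(c|\beta_V|-\eta-C)_+}{R}\ge\frac{c|\beta_V|+\eta_-}{R}-C.$$

The braces in (A14) are at most $\tau R\{1+(|\beta_V|+\eta_-)/R\}$. Integration over $\beta_\perp$ and $\beta_V$ produces the factors $\tau^{-(p-1-\rho)}$ and $R^\rho$. We obtain

$$G(\eta)\lesssim\tau^{N+1}(\tau R)^je^{-c\eta_-/R},\qquad\eta\le1/\tau.$$

If $\alpha\ge1$, then $R\asymp1+\eta_+$. Since $\sigma'+j>\max\{s_0+j,-1\}$,

$$\int_{-\infty}^{1/\tau}hG\lesssim\tau^{N+1+j}\Big\{1+\int_0^{1/\tau}(1+\eta)^{s_0+j}d\eta\Big\}\lesssim\tau^{N-\sigma'}.$$

If $\alpha\le1$, then $R\asymp1/\alpha$ for $\eta\le1/\alpha$, and $R\asymp\eta$ beyond that point. Hence

$$\int_{-\infty}^{1/\tau}hG\lesssim\tau^{N+1}\phi^j\alpha^{-\sigma-1}+\tau^{N+1+j}\alpha^{-s_0-j-1}\int_1^{1/\phi}t^{s_0+j}dt\lesssim\alpha^{N-\sigma}\phi^{N-\sigma'}.$$

This completes the first two lines of (A12).

**Step 3: $\phi\ge e$.** Integrate (A6) against $h(t-\ell)$, and split the first term at $|t|=\ell/2$. For $|t|\le\ell/2$ we have $h(t-\ell)\asymp(1+\ell)^{s_\infty}$. For $|t|>\ell/2$ we have both

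$$E(t)\ge E(\ell/2)\ge\phi/10\qquad\text{and}\qquad E(t)\ge\alpha|t-\ell|/9-1/3.$$

The second term of (A6) is handled by (A4). Together these give

$$M\lesssim e^{-cD}\big\{\tau^N(1+\ell)^{s_\infty}+\tau^{N+1}e^{-c\phi}\max\{1,\alpha^{-\sigma-1}\}+\tau^{N+\kappa}(1+\ell)^s\big\}.$$

If $\alpha\ge1$, then $D\ge(\alpha+\phi)/6$, so the exponential absorbs all powers. If $\alpha\le1$, then $D\ge\tau^2/3$, $\ell\ge1$ and $\tau\ell\ge1$. Since $s\ge\kappa+s_\infty$, the last term then dominates the first. This proves the third line of (A12).

**Step 4: integration over $\Omega$.** The first line of (A12) is integrable against $\pi(\alpha)\pi(\phi)$ by the choice of $\sigma,\sigma'$. So is the first term of the third line.

In the second line, substitute $x=\alpha\phi$ for $\phi$. The integral is at most a multiple of

$$\int_1^\infty\alpha^{q_\infty-r_0-1}d\alpha\int_0^\infty x^{r_0+N-\sigma'}e^{-cx}dx,$$

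which is finite by (iv).

In the remaining term, substitute $\alpha=\tau/\sqrt\phi$, so that $\ell=\sqrt\phi\log\phi/\tau$. The integral is at most a multiple of

$$\int_0^\infty\tau^{q_0+N+\kappa-s}e^{-c\tau^2}d\tau\int_e^\infty\phi^{-1-\lambda_1/2}(\log\phi)^s\,d\phi. \tag{A15}$$

The first factor is finite by (ii), since $s-\kappa\le\max\{s_\infty,-1\}$. The second is finite by (v).

**Step 5: $\mathcal P\ne\emptyset$ and $\tau\ge1$.** By (A11) and (A2),

$$L\lesssim\tau^{m_0}e^{-c\tau\operatorname{dist}(\xi,\operatorname{aff}\mathcal P)}e^{-c\delta}.$$

On any unit cube, the first exponential has integral $\lesssim\tau^{\dim\mathcal P-p}$, and $h(\xi_1-\ell)e^{-c\delta}$ varies by a bounded factor. Sum over a partition into unit cubes. Then use (A5) with $\alpha=\phi=1$, for which $|t|-2\le E(t)\le|t|$. This gives

$$M\lesssim\tau^\nu\int h(t-\ell)\big\{e^{-c|t|}+\mathbf 1_I(t)|t|^{\kappa-1}\big\}dt\lesssim\tau^\nu(1+\ell)^s.$$

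It remains to integrate $\tau^\nu(1+\ell)^s\pi(\alpha)\pi(\phi)$ over $\{\tau\ge1\}$. There are three regions.

For $\phi\le1$, the integral is comparable to

$$\int_0^1\phi^{r_0+\nu}\int_{1/\phi}^\infty\alpha^{q_\infty+\nu}d\alpha\,d\phi,$$

which is finite by (iv) and (vi).

For $\phi\ge1$ and $\alpha\ge1$, put $u=\log\phi$. The integral is comparable to

$$\int_1^\infty\alpha^{q_\infty+\nu}\int_0^\infty e^{-\lambda_2u/2}(1+u/\alpha)^s\,du\,d\alpha. \tag{A16}$$

The inner integral is bounded if $\lambda_2>0$. It is a constant times $\alpha$ if $\lambda_2=0$ and $s<-1$. So (A16) is finite by (v) and (vi).

For $\phi\ge1$ and $\phi^{-1/2}\le\alpha\le1$, we may discard the compact part $\phi\le e$. Put $\alpha=e^{-x/2}$ and $\phi=e^{x+y}$. Since $\lambda_1-\lambda_2=q_0+\nu+1-s$, the integral is comparable to

$$\iint_{x,y\ge0,\ x+y\ge1}(x+y)^se^{-(\lambda_1x+\lambda_2y)/2}\,dx\,dy. \tag{A17}$$

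This is finite if and only if (v) holds. Hence $d(\boldsymbol x)<\infty$. ∎

### A.4. Proof of Theorem 2.5

It suffices to assume that $d(\boldsymbol x)<\infty$ for a power-law prior and to derive (i)–(vi).

**Condition (i).** If it fails, then (A8) and Proposition A.2 give $M=\infty$ on $\{\frac12\le\tau\le1\}$, a set of positive measure.

**Condition (ii).** Let $\phi\in[1,2]$, $\alpha\le1$ and $|\eta|,|\beta|\le1/\alpha$. Then $\alpha(y-w_i'\gamma)$ is bounded for every finite endpoint $y$ of $B_i$. So $L_i\gtrsim\alpha$ for bounded $B_i$, and $L_i\gtrsim1$ for the others. Therefore

$$M\gtrsim\alpha^{N+1}\int_{-1/\alpha}^{1/\alpha}h\gtrsim\alpha^{N-a}$$

for every real $a\le\max\{s_0,s_\infty,-1\}$. Integrability at $\alpha=0$ gives (ii). In particular, neither index is $+\infty$.

**Condition (iii).** Let $\alpha\in[1,2]$, let $\phi$ be small, and let $|\gamma|\lesssim1/\phi$. For each fixed $K$, the density of $\varepsilon_i$ is $\gtrsim\phi$ on $[-K/\phi,K]$. This has three consequences:

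- $L_i\gtrsim1$ for every left-censored observation.
- $L_i\gtrsim\phi$ if $i\in\mathcal L$ and $w_i'\gamma\ge-C$.
- $L_i\gtrsim1$ if observation $i$ is right-censored and $w_i'\gamma\ge c/\phi$.

Suppose that $v_1\ne0$ and $w_i'v>0$ for all $i\in\mathcal L$. Then $L\gtrsim\phi^m$ whenever $\phi\gamma$ lies in a small fixed ball about $v$, a set of volume $\asymp\phi^{-p}$. We can always take $v=e_1$. If $\mathcal Z=\emptyset$, then by (A3) we can also take $v=(-1,Kb)$ with $K$ large. Hence $M\gtrsim\phi^{N-a}$ for every real $a\le s^*$.

Now define $V$, $\rho$, $\beta_V$ and $\beta_\perp$ as in Step 2, with $V=\{0\}$ if $\mathcal Z=\emptyset$. By (A3), $b\in V^\perp$. Restrict to $|\eta|\le1$, $|\beta_V|\le1$, and $\phi\beta_\perp$ in a small fixed ball of $V^\perp$ about $b$.

On this set, $w_i'\gamma$ is bounded for $i\in\mathcal Z$ and is at least $c/\phi$ for $i\in\mathcal L\setminus\mathcal Z$. So $L\gtrsim\phi^{m+j-\rho}$ and $h\gtrsim1$ there. The set has volume $\asymp\phi^{-(p-1-\rho)}$, which gives $M\gtrsim\phi^{N+1+j}$.

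Integrability of these two lower bounds at $\phi=0$ gives (iii).

**Condition (iv).** For $\phi\le\frac12$ and $\frac12\le\alpha\phi\le1$, we have $\ell=0$, and (A8) gives $M\gtrsim1$. Hence $\int_0^{1/2}\phi^{r_0-q_\infty-1}d\phi<\infty$, which is (iv).

**Conditions (v) and (vi).** Suppose first that $\mathcal P=\emptyset$. Then only the requirement on $\lambda_1$ needs proof, and it is automatic if $s=-\infty$. Let $s$ be finite. For $\phi\ge e$ and $\frac12\le\tau\le1$, (A8) and Proposition A.2 give $M\gtrsim(\sqrt\phi\log\phi)^s$. Integrating over this region shows that the second factor of (A15) is finite. Thus $\lambda_1>0$, or $\lambda_1=0$ and $s<-1$.

Suppose now that $\mathcal P\ne\emptyset$. For $\alpha\ge1$ and $1\le\phi\le e^\alpha$, we have $\ell\le1$, so (A8) gives $M\gtrsim\tau^\nu$. Therefore

$$\int_1^\infty\alpha^{q_\infty+\nu}\int_0^\alpha e^{-\lambda_2u/2}\,du\,d\alpha<\infty.$$

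This forces $\lambda_2\ge0$ and (vi). If $s=-\infty$, condition (v) requires nothing further. If $s$ is finite, then (A8) and Proposition A.2 give $M\gtrsim\tau^\nu(1+\ell)^s$ for $\tau\ge1$. So (A17) is finite, which is (v). ∎

### A.5. Proof of Theorem 2.6(b)

Here $s_0=s_\infty=0$. Propriety gives $\mathcal C=\{0\}$, $s=0$, $q_\infty<r_0$ and $\lambda_1>0$.

By Proposition A.1(a) and (A1), every fixed quantile of $g$ is $O(1/\tau)$. So for both kinds of $T$ we can write $T=a'\xi+T_0(\alpha,\phi)$, with a fixed vector $a\ne0$ and $|T_0|\lesssim1/\tau$. Put $M_t=\int|T|^tL\,d\xi$.

On any ball of radius $1/\tau$, we have $|T|\gtrsim1/\tau$ on a fixed fraction of the volume. By (A10), $M_t\gtrsim\tau^{N-t}$ for $\tau\le1$. Let $\alpha\to0$ with $\phi\in[1,2]$, and then $\phi\to0$ with $\alpha\in[1,2]$. This shows that $t<N+1+\min\{q_0,r_0\}$ is necessary.

Conversely, assume this inequality. On $\Omega$, Proposition A.1(b) gives $M_t\lesssim\tau^{N-t}e^{-cD}$. This function satisfies (A12) with $N$ replaced by $N-t$ and $\sigma=\sigma'=\kappa=s=0$. All the integrals in Step 4 then converge.

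Outside $\Omega$, the set $\mathcal P$ is nonempty and bounded, so $|T|\lesssim1+\tau\operatorname{dist}(\xi,\mathcal P)$. By (A11) and Theorem 2.3(b), $M_t\lesssim\tau^\nu\asymp M$. This is integrable because the posterior is proper. ∎
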